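\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cst}{\mathcal{ST}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Finitely Many Channels Cannot Replace the Scale Channel of a Scaling-Translation-Equivariant Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scaling-translation-equivariant ($\cst$-equivariant) convolutional network stores a feature for every scale at every pixel, and max-pools over the scales at the end. We ask whether some other design with finitely many channels can approximate the same map uniformly over images. The answer is no, already for one layer with one low-frequency filter. Every network made of finitely many $L^2$-bounded convolutions and Lipschitz pixelwise maps makes a relative error above $1/2$ on some image, whatever its depth, width and filters. This includes exactly equivariant designs, such as Riesz networks. A positive gap persists for every $\cst$-equivariant network that responds more strongly to some constant image than to the zero image, and with a gated readout no finite network does better than returning zero. For a cyclic scale channel and networks of moderate depth and norm, we show that the length needed for images spanning $S$ octaves is $S$, up to logarithmic factors. The proof hides a planar Brownian path in the scales of an image. The scale channel sees the path, while a finite network sees only its endpoint.
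\end{abstract}

\section{Introduction}

A convolutional neural network (CNN) can be made equivariant to a group by indexing its features with the elements of that group. For the scaling-translation group $\cst$, Zhu, Qiu, Calderbank, Sapiro and Cheng \cite{zhu} showed that, once the features carry a scale index $\alpha\in\R$, equivariance forces the layers to be joint convolutions in space and scale. Their model, ScDCFNet, expands the filters in a few low-frequency basis functions and removes the scale index by a final max-pooling.

Since the scale index is unbounded, it has to be truncated, and truncation breaks the symmetry. The analysis in \cite{zhu} compares two ways of padding the truncated channel. It leaves aside a more basic question: \emph{is the infinite scale channel needed at all?} There are reasons to think that it is not. For rotations, finitely many orientations approximate the full channel. For scaling, there are designs with finitely many channels and no boundary: one can close the scale channel into a cycle, or drop it and use Riesz transforms as filters \cite{riesz}. A sufficiently deep and wide network of this kind might reproduce a pooled ScDCFNet to any accuracy.

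We show that it cannot. As in the stability theorem of \cite{zhu}, errors are measured in $L^2$, relative to the norm of the input and uniformly over inputs. The paper makes three contributions.
\begin{enumerate}
\item We prove that a one-filter ScDCFNet is at distance at least $\sqrt{11}/6>0.55$ from all networks with finitely many channels. The competing filters need not be local, smooth, integrable or equivariant.
\item We obtain a positive distance for $\cst$-equivariant CNNs of any depth, under a condition on their response to constant images. We also give a two-filter example whose best finite approximation is the zero map.
\item We determine, up to logarithmic factors, how long a cyclic scale channel must be in order to handle images that span $S$ octaves.
\end{enumerate}

\section{Related Work}

\textbf{Truncated scale channels.} Boundary effects in scale are discussed in \cite{dss,sesn,zhu,gao,lindeberg}, and recent architectures continue to use a finite range of scales \cite{perz}. The closest theorem is \cite[Theorem 3]{zhu}, which estimates the error of replicate-padding and zero-padding for a given $H^1$ input. These works concern particular truncations. We know of no earlier lower bound that applies to all designs with finitely many channels.

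\textbf{Equivariance without a group index.} Steerable CNNs \cite{steerable} use finite-dimensional representations in place of a group index. The harmonics suited to scaling are log-radial \cite{ghosh}. Riesz networks \cite{riesz} are exactly $\cst$-equivariant and have no scale index, so their error on an image cannot be increased by rescaling it. Arguments based on boundary effects therefore say nothing about them.

\textbf{Universal approximation.} Yarotsky \cite{yarotsky} proved that CNNs approximate continuous translation-equivariant maps on $L^2$, uniformly on compact sets. A compact set of images has a range of scales outside which little happens. Our results concern the situation where no such range is given.

\textbf{Martingales and Fourier multipliers.} Our proof borrows several classical ideas. Realizing a martingale by widely separated frequencies is Bourgain's transference method \cite{bourgain}; see also \cite{gms}. The use of a wide envelope goes back to de Leeuw \cite{deleeuw}. The martingale we use is a walk on spheres \cite{muller}, and is analytic in the sense of \cite{edgar}. The link between maximal functions and Brownian maxima is due to Burkholder, Gundy and Silverstein \cite{bgs}. Transference is normally used to estimate the norm of a linear operator. The new step here is to find a class of images that is nearly preserved by every layer of a nonlinear network.

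\section{$\cst$-Equivariant CNNs And Finite Networks}

Images are real functions $x\in L^2(\R^2)$. We write $\|\cdot\|$ for the $L^2(\R^2)$ norm and for operator norms. The spectrum of an image is the support of its Fourier transform.

\subsection{$\cst$-Equivariant CNNs}

An $\cst$-equivariant CNN with $n$ layers \cite{zhu} computes
\begin{align*}
x^{(1)}(u,\alpha,\lambda)&=\sigma\Big(\int x(u+2^\alpha v)W^{(1)}_\lambda(v)\,dv+b^{(1)}(\lambda)\Big),\\
x^{(l)}(u,\alpha,\lambda)&=\sigma\Big(\sum_{\lambda'}\iint x^{(l-1)}(u+2^\alpha v,\alpha+\alpha',\lambda')W^{(l)}_{\lambda',\lambda}(v,\alpha')\,d\alpha'\,dv+b^{(l)}(\lambda)\Big),
\end{align*}
where $u\in\R^2$, $\alpha\in\R$, and $\lambda$ ranges over a finite set. We make one assumption, which every ScDCFNet with ReLU activation satisfies.

\textbf{(A1)} The activation $\sigma$ is Lipschitz, and the filters are Lipschitz and compactly supported.

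A constant input gives features that do not depend on $(u,\alpha)$. From now on we subtract from $x^{(n)}$ its value at the zero input. The \emph{flat response} $\phi(c)=(\phi_\lambda(c))_\lambda$ is the value of $x^{(n)}$ on the constant image $c$. It is Lipschitz, and $\phi(0)=0$. The \emph{pooled output} is
\[
\cP x(u,\lambda)=\sup_{\alpha\in\R}x^{(n)}(u,\alpha,\lambda).
\]
By (A1) and induction on the layers, any two locally integrable inputs satisfy
\begin{equation}\label{eq:local}
|x^{(n)}-\tilde x^{(n)}|(u,\alpha,\lambda)\le C\sup\Big|\int (x-\tilde x)(u'+2^{\alpha'}v)W^{(1)}_{\lambda'}(v)\,dv\Big|,
\end{equation}
where the supremum is over all $\lambda'$, $|u'-u|\le C2^\alpha$ and $|\alpha'-\alpha|\le C$. The right side is at most a multiple of the Hardy--Littlewood maximal function of $x-\tilde x$ at $u$. Hence $\cP$ is Lipschitz on $L^2$ and on $L^\infty$.

The simplest example uses the first basis function of ScDCFNet. With unit integral, this is $\psi(v)=\frac{\pi^2}{16}\cos\frac{\pi v_1}{2}\cos\frac{\pi v_2}{2}$ on $[-1,1]^2$. One layer with this filter and a ReLU gives
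\[
F_\psi(x)=\sup_{\alpha\in\R}\,(x*\psi_\alpha)_+,\qquad \psi_\alpha(v)=2^{-2\alpha}\psi(2^{-\alpha}v).
\]

\subsection{Finite Networks}

A \emph{finite network} of depth $L\ge1$ is a composition
\[
\Phi=\sigma_L\circ T_L\circ\sigma_{L-1}\circ\cdots\circ T_1\circ\sigma_0
\]
whose factors satisfy the following two assumptions.

\textbf{(A2)} Each $\sigma_l$ is a Lipschitz map between finite-dimensional Euclidean spaces, applied at every pixel, with $\sigma_l(0)=0$.

\textbf{(A3)} Each $T_l$ is a bounded linear map $L^2(\R^2;\R^{d_l})\to L^2(\R^2;\R^{d_l'})$ that commutes with translations.

Thus $T_l$ is a Fourier multiplier. We fix a Borel version $m_l$ of its matrix-valued symbol with $\|m_l(\eta)\|\le\|T_l\|$ for all $\eta$. The number of scalar filters and the norm of the network are
\[
N=\sum_l d_ld_l',\qquad \Lambda=\max\Big\{1,\ \prod_{l=0}^L\Lip\sigma_l\prod_{l=1}^L\|T_l\|\Big\}.
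\]
Biases are absorbed in (A2) by subtracting the response to the zero image. Skip connections, pixelwise perceptrons and max-pooling over channels are all allowed. The class contains ScDCFNets with finitely many sampled scales and either padding, Riesz networks, and all steerable networks with bounded convolutions and Lipschitz nonlinearities.

We say that $\Phi$ has \emph{period} $P>0$ if $m_l(2^P\eta)=m_l(\eta)$ for all $l$ and $\eta$. This is what equivariance requires when the scale channel is a cycle of length $P$, since scaling by $2^P$ then fixes the channel index. For $\kappa\ge2$, we call $\Phi$ \emph{$\kappa$-regular} if each $m_l$ is $C^1$ away from the origin and $|\eta|\,\|\partial_vm_l(\eta)\|\le\kappa\|T_l\|$ for all unit vectors $v$. These two notions are needed only for Theorem~\ref{thm:octaves}.

\section{Necessity of the Infinite Scale Channel}

We measure how well $\Phi$ approximates a map $F$ by
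\[
\err(F,\Phi)=\sup_{x\ne0}\frac{\|F(x)-\Phi(x)\|}{\|x\|}.
\]

\begin{thm}\label{thm:main}
In the following statements, the infimum is over all finite networks.
\begin{enumerate}[label=(\alph*)]
\item $\inf_\Phi\err(F_\psi,\Phi)\ge\sqrt{11}/6$.
\item If an $\cst$-equivariant CNN satisfies (A1), and $\phi_\lambda(c)>0$ for some $\lambda$ and $c\in\R$, then $\inf_\Phi\err(\cP,\Phi)>0$.
\item Let $F_*(x)=x\,e^{i(F_\psi(x)+F_\psi(-x))}$, with values in $\mathbb C=\R^2$. Then $\inf_\Phi\err(F_*,\Phi)=1$, and the infimum is attained by $\Phi=0$.
\end{enumerate}
\end{thm}

All proofs are given in the appendix.

\begin{rmk}
Part (a) has no analogue for rotations. If $W_\theta$ denotes a rotated copy of a filter satisfying (A1), then $|W_\theta-W_{\theta'}|\le C|\theta-\theta'|$ on a fixed disk. So $N$ equally spaced angles approximate $\sup_\theta(x*W_\theta)_+$ with error $O(1/N)$.
\end{rmk}

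\begin{rmk}
The hypothesis in (b) holds, for example, when some $\phi_\lambda$ has a nonzero derivative at $0$. It fails when all first-layer filters have mean zero, and we make no claim in that case. Competitors outside (A2) and (A3), such as those with unbounded convolutions or global attention, are not covered either.
\end{rmk}

We next ask how rich an image must be to expose the gap. Let $\err_S$ be defined like $\err$, using only images whose spectrum lies in an annulus $a\le|\eta|\le2^Sa$. The number $a>0$ is arbitrary, so the $S$ octaves may lie anywhere on the scale axis.

\begin{thm}\label{thm:octaves}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Let $\Phi$ be $\kappa$-regular, with period $P$ and any width. Then $\err_S(F_\psi,\Phi)>1/2$ whenever
\[
S\ge C(L\Lambda)^{32}(P+\log\kappa).
\]
Without periodicity, the same holds whenever $S\ge(CL\Lambda)^{8N+32}\log\kappa$.
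\item For $S\ge2$ and $0<\delta\le1/2$, there is a $\kappa$-regular network of depth one and period $P\le CS/\delta$ such that $\err_S(F_\psi,\Phi)\le\delta$. It has $\Lambda\le C\log(S/\delta)$ and $N,\kappa\le CS/\delta^3$.
\end{enumerate}
\end{thm}

Fix $\delta\le1/2$, and consider networks with $L\Lambda\le(\log S)^{O(1)}$ and $\kappa\le S^{O(1)}$. By Theorem~\ref{thm:octaves}, the shortest period that achieves error $\delta$ lies between $S/(\log S)^{O(1)}$ and $O(S)$. A cyclic channel thus removes the need to know where the scales of an image lie, but it must still be about long enough to hold all of them.

\section{Construction of the Hard Images}\label{sec:hard}

Fix $0<\eps\le1/2$, and put $J=\lceil\eps^{-4}\rceil$ and $D=4^J$. On the torus $\T^J$, with its uniform probability measure, define
\begin{equation}\label{eq:walk}
Z_0=0,\qquad Z_j=Z_{j-1}+\eps(1-|Z_{j-1}|^2)e^{i\theta_j}.
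\end{equation}
This walk follows a Brownian path from the center of the unit disk almost to the boundary. A tuple of frequencies $\xi=(\xi_1,\dots,\xi_J)\in(\R^2\setminus\{0\})^J$ turns a function $f$ on $\T^J$ into a texture
\[
f^\xi(u)=f(\xi_1\cdot u,\dots,\xi_J\cdot u).
\]
Our images are large patches of $g(Z_J^\xi)$, where $g$ is harmonic. We choose the frequencies so that the competing network cannot tell them apart.

Write $k\cdot\xi=\sum_jk_j\xi_j\in\R^2$. Let $\cK$ be the set of $k\in\Z^J$ with $|k|_1\le D$ whose last nonzero entry is $1$. A set $\cE$ of tuples is \emph{$\eps$-blind} for $\Phi$ if it has positive measure and there are complex matrices $A_l$ with $\|A_l\|\le\|T_l\|$ such that every $\xi\in\cE$ satisfies
\begin{equation}\label{eq:blind}
|\xi_{j+1}|\ge2D|\xi_j|\quad(j<J),\qquad \|m_l(k\cdot\xi)-A_l\|\le\eps\|T_l\|\quad(k\in\cK,\ 1\le l\le L).
\end{equation}

\begin{prop}\label{prop:blind}
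Every finite network has an $\eps$-blind set, for every $\eps\in(0,1/2]$.
\end{prop}

The idea is as follows. At blind frequencies, $T_l$ acts almost as $A_l$ on the positive powers of $Z_J^\xi$, and as $\overline{A_l}$ on their conjugates. It therefore sends functions of the endpoint of the walk to functions of the endpoint. Pixelwise maps do the same. An $\cst$-equivariant CNN, in contrast, reads off $\phi(g(Z_j))$ for each $j$ as $\alpha$ varies, and its pooling returns a maximum along the path.

To state the resulting bound, consider a map $F(x)(u)=\rho(x(u),\cP x(u))$, where $\rho$ is locally Lipschitz and $\rho(0,0)=0$. All maps in Theorem~\ref{thm:main} have this form. Let $B$ be a planar Brownian motion started at $0$, and let $\tau$ be its exit time from the unit disk. For a bounded real harmonic function $g\not\equiv0$ on the disk with $g(0)=0$, set
\begin{equation}\label{eq:gamma}
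Y=\rho\Big(g(B_\tau),\ \max_{t\le\tau}\phi(g(B_t))\Big),\qquad
\gamma(F,g)=\frac{\|Y-\E[Y\mid B_\tau]\|_2}{\|g(B_\tau)\|_2}.
\end{equation}
The maximum is taken in each channel, $g(B_\tau)$ is the almost sure limit along the path, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

\begin{prop}\label{prop:lower}
Let $g\not\equiv0$ be a real harmonic polynomial with $g(0)=0$. There are $C,\eps_0>0$, depending only on $F$ and $g$, such that the following holds. If $\eps\le\eps_0$ and $\cE$ is $\eps$-blind for $\Phi$, then some bounded image $x\ne0$ satisfies
\[
\|F(x)-\Phi(x)\|\ge\big(\gamma(F,g)-CL\Lambda\eps^{1/4}\big)\|x\|.
\]
Its spectrum lies in $|\xi_1|/4\le|\eta|\le2D|\xi_J|$ for some $\xi\in\cE$.
\end{prop}

\section{Conclusion}

The infinite scale channel of an $\cst$-equivariant CNN has expressive power that no finite collection of bounded convolutions and Lipschitz pixelwise maps can match uniformly. Better padding, exact equivariance and greater depth do not close the gap. This is a worst-case statement: our hard images span far more octaves than a photograph, and we have not optimized the exponents in Theorem~\ref{thm:octaves}. For non-periodic networks of moderate depth and norm, our bounds leave the number of filters needed for $S$ octaves between order $\log S/\log\log S$ and order $S$.

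\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:blind}}

The tuple of symbols $(m_l(\eta))_l$ takes values in a compact set. Cover this set by finitely many sets of the form $\{\|m_l-A_l\|\le\eps\|T_l\|\text{ for all }l\}$, with $\|A_l\|\le\|T_l\|$. The preimage $E\subset\R^2$ of one of them has positive measure in every neighborhood of the origin.

We choose sets $E_j=E\cap\{a_j\le|\eta|\le2a_j\}$ of positive measure, in the order $j=J,\dots,1$. Given $E_j$, continuity of translation in $L^1$ gives $\delta_j>0$ such that
\[
|E_j\setminus(E_j-v)|\le\frac{|E_j|}{2\,\#\cK}\qquad\text{for }|v|\le\delta_j.
\]
Then choose $a_{j-1}$ with $2Da_{j-1}\le\min(\delta_j,a_j/2)$ and $|E_{j-1}|>0$.

Every tuple in $E_1\times\dots\times E_J$ satisfies the first condition in \eqref{eq:blind}. Fix $\xi_i\in E_i$ for $i<j$. If the last nonzero entry of $k\in\cK$ is in position $j$, then $k\cdot\xi=\xi_j+v_k$ with $|v_k|\le\delta_j$. So at least half of the points $\xi_j\in E_j$ satisfy $k\cdot\xi\in E$ for all such $k$. By Fubini's theorem, the tuples satisfying \eqref{eq:blind} have measure at least $2^{-J}\prod_j|E_j|$. \qed

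\subsection{Proof of Proposition~\ref{prop:lower}}

In this subsection, $C$ depends only on $F$ and $g$. Put $p_0=\eps^{-1/2}$, and take $\eps_0\le 1/2$ so small that $\deg g\le p_0$. Note that $p_02^J\le D$. By shrinking $\cE$, we may assume that it is compact and that $k\cdot\xi\ne0$ for all $\xi\in\cE$ and $k\in\Z^J\setminus\{0\}$. Let
\[
Q_R=[0,R]^2,\qquad x=1_{Q_R}\,g(Z_J^\xi).
\]
We let $R\to\infty$ with $\Phi$, $\eps$ and $\cE$ fixed. For an image $f$ that depends on $\xi$, write $\|f\|_\cE^2=|\cE|^{-1}\int_\cE\|f\|^2d\xi$. The proof uses four lemmas.

We begin with the walk \eqref{eq:walk}. By induction, $|Z_j|<1$, and $Z_j$ is a trigonometric polynomial in $\theta_1,\dots,\theta_j$ whose frequencies satisfy $|k|_1\le2^j-1$. Let $\zeta=Z_J/|Z_J|$, with $\zeta=1$ on the closed null set $\{Z_J=0\}$. Then $\zeta$ is Riemann integrable. It is uniformly distributed on the circle, because adding the same angle to every $\theta_j$ rotates $Z_J$ by that angle.

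\begin{lemma}\label{lem:walk}
\begin{enumerate}[label=(\alph*)]
\item The walk can be coupled with $B$ so that $\|\zeta-Z_J\|_2\le\eps$, $\|B_\tau-Z_J\|_2\le\eps$, and the Hausdorff distance between $\{Z_0,\dots,Z_J\}$ and $B([0,\tau])$ has $L^2$ norm at most $3\eps$.
\item For each integer $1\le p\le p_0$, there is $\Gamma_p=\sum_{k\in\cK}c_ke^{ik\cdot\theta}$ with $\|\Gamma_p\|_2\le1$ and $\|\zeta^p-\Gamma_p\|_2\le p^2\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y_j=\E(1-|Z_j|^2)$. Orthogonality of the increments and Jensen's inequality give $y_j\le y_{j-1}-\eps^2y_{j-1}^2$. Hence $1/y_j\ge1/y_{j-1}+\eps^2$, and $y_J\le\eps^2$. The first bound follows from $|\zeta-Z_J|^2\le1-|Z_J|^2$.

Let $\tau_0=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ at which $B$ is at distance $\eps(1-|B_{\tau_{j-1}}|^2)$ from $B_{\tau_{j-1}}$. The exit angles are independent and uniform, so we may take $Z_j=B_{\tau_j}$. Then $\E|B_\tau-Z_J|^2=y_J\le\eps^2$. Until time $\tau_J$, the path stays within $\eps$ of the points of the walk. Afterwards, Doob's inequality gives $\|\sup_{\tau_J\le t\le\tau}|B_t-Z_J|\|_2\le2\eps$.

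(b) Write $Z_J^p=\sum_j(Z_j^p-Z_{j-1}^p)$. The $j$-th term is a polynomial in $e^{i\theta_j}$ with no constant term, whose coefficients depend on $\theta_1,\dots,\theta_{j-1}$. Let $\Gamma_p=\sum_jpZ_{j-1}^{p-1}(Z_j-Z_{j-1})$ be the sum of the linear terms. It is the orthogonal projection of $Z_J^p$ onto the frequencies in $\cK$, so $\|\Gamma_p\|_2\le1$.

The remainders for different $j$ are orthogonal. By Taylor's formula in the disk, the $j$-th one is at most $\binom p2\eps|Z_j-Z_{j-1}|$ in modulus. Since $\sum_j\|Z_j-Z_{j-1}\|_2^2\le1$, we get $\|Z_J^p-\Gamma_p\|_2\le\binom p2\eps$. Finally, $\|\zeta^p-Z_J^p\|_2\le p\eps$ by (a).
\end{proof}

Call a family of functions $f_R$ \emph{slow} if it does not depend on $\xi$, $\|f_R\|=O(R)$, and $\|f_R(\cdot+v)-f_R\|=o(R)$ for each $v\in\R^2$. For example, $1_{Q_R}$ is slow.

\begin{lemma}\label{lem:slow}
Let $f_R$ and $f_R'$ be slow.
\begin{enumerate}[label=(\alph*)]
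\item $\int\min(1,|\eta|^2)\,|\hat f_R(\eta)|^2d\eta=o(R^2)$.
\item If $\varphi$ is a Borel, Riemann integrable function on $\T^J$, then $\int (f_R\cdot\overline{f_R'})\,(\varphi^\xi-\E\varphi)\,du=o(R^2)$. This holds for each $\xi\in\cE$, and also in $L^1(\cE)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Plancherel's theorem to $f_R(\cdot+v)-f_R$, and average over $|v|\le1$ using dominated convergence.

For (b), first let $\varphi=e^{ik\cdot\theta}$ with $k\ne0$, and choose $v$ with $(k\cdot\xi)\cdot v=\pi$. Translation by $v$ changes the sign of $\varphi^\xi$, and changes $f_R\cdot\overline{f_R'}$ by $o(R^2)$ in $L^1$. This proves the claim for trigonometric polynomials. A real Riemann integrable function lies between two trigonometric polynomials whose means are arbitrarily close. That gives the claim when $f_R=f_R'$, and polarization gives the general case. Convergence in $L^1(\cE)$ follows by dominated convergence.
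\end{proof}

The next lemma shows that the $\cst$-equivariant CNN sees the whole walk.

\begin{lemma}\label{lem:path}
Let $Y_J=\rho\big(g(Z_J),\max_{0\le j\le J}\phi(g(Z_j))\big)$. Then
\[
\|1_{Q_R}(F(x)-Y_J^\xi)\|_\cE\le C\eps R+o(R).
\]
\end{lemma}

\begin{proof}
Let $\Delta_j=g(Z_j^\xi)-g(Z_{j-1}^\xi)$, so that $|\Delta_j|\le C\eps$. By the mean value property, $g(Z_j)-g(Z_{j-1})$ has mean zero in $\theta_j$. Its frequencies therefore have $k_j\ne0$, no later nonzero entry, and $|k|_1\le D$. By \eqref{eq:blind}, the spectrum of $\Delta_j$ lies in
\begin{equation}\label{eq:spec}
|\xi_j|/2\le|\eta|\le D|\xi_j|.
\end{equation}
Fix $u\in Q_R$ at distance at least $C_1/|\xi_1|$ from $\partial Q_R$, where $C_1$ is a large constant. Fix $\alpha\in\R$, and let $j_*$ be the number of indices $j$ with $2^\alpha|\xi_j|\le1$. For $(u',\alpha',\lambda')$ as in \eqref{eq:local}, the first-layer convolution of $x$ equals $\sum_j\int V\Delta_j$, where
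\[
V(v)=1_{Q_R}(v)\,2^{-2\alpha'}W^{(1)}_{\lambda'}\big(2^{-\alpha'}(v-u')\big).
\]
The function $V$ is supported within $C2^\alpha$ of $u$. It has $L^1$ norm at most $C$, and total variation at most $C2^{-\alpha}$, including its jump across $\partial Q_R$.

Suppose that $j>j_*$. Let $\omega$ be a Schwartz function with integral $1$ and spectrum in $|\eta|\le1/4$, and put $\omega_j(v)=|\xi_j|^2\omega(|\xi_j|v)$. Then $\int(V*\omega_j)\Delta_j=0$ by \eqref{eq:spec}, so
\[
\Big|\int V\Delta_j\Big|\le C\eps\|V-V*\omega_j\|_{L^1}\le\frac{C\eps}{2^\alpha|\xi_j|}\le C\eps(2D)^{j_*+1-j}.
\]
Suppose that $j\le j_*$. Then $2^\alpha\le1/|\xi_1|$, so the cutoff $1_{Q_R}$ has no effect on $V$. Bernstein's inequality gives $|\nabla\Delta_j|\le C\eps D|\xi_j|$, and hence
\[
\Big|\int V\Delta_j-\Delta_j(u)\int W^{(1)}_{\lambda'}\Big|\le C\eps\min\{1,\,D(2D)^{j-j_*}\}.
\]
The sum of all these errors is at most $C\eps$. Applying \eqref{eq:local} with the constant image $\tilde x\equiv g(Z_{j_*}^\xi(u))$, we obtain
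\[
\big|x^{(n)}(u,\alpha,\lambda)-\phi_\lambda(g(Z_{j_*}^\xi(u)))\big|\le C\eps.
\]
As $\alpha$ varies, $j_*$ takes every value from $0$ to $J$. Since $\rho$ is Lipschitz on bounded sets, $|F(x)(u)-Y_J^\xi(u)|\le C\eps$. The rest of $Q_R$ has area $O(R)$, and both functions are bounded there.
\end{proof}

The finite network, on the other hand, sees only the endpoint.

\begin{lemma}\label{lem:end}
There are slow families $G_p$, $|p|\le p_0$, such that
\[
\Big\|\Phi(x)-\sum_{|p|\le p_0}G_p\,(\zeta^\xi)^p\Big\|_\cE\le CL\Lambda\eps^{1/4}R+o(R).
\]
\end{lemma}

\begin{proof}
\emph{One convolution.} Write $T,m,A$ for $T_l,m_l,A_l$, and extend $T$ to complex functions by linearity. We claim that, for each $p\ge1$ and each slow $f_R$,
\begin{equation}\label{eq:mode}
\big\|(T-A)\big((\zeta^\xi)^pf_R\big)\big\|_\cE\le3\min(1,p^2\eps)\,\|T\|\,\|f_R\|+o(R).
\end{equation}
For $p>p_0$ this holds without the $o(R)$ term, because $\|T-A\|\le2\|T\|$.

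Let $p\le p_0$. By Lemmas~\ref{lem:walk}(b) and~\ref{lem:slow}(b), replacing $\zeta^p$ by $\Gamma_p$ costs at most $2p^2\eps\|T\|\|f_R\|+o(R)$. For $k\in\cK$, put $e_k(u)=e^{i(k\cdot\xi)\cdot u}$. With the unitary Fourier transform,
\[
\|T(e_kf_R)-e_k\,m(k\cdot\xi)f_R\|_\cE^2\le\int|\hat f_R(\eta)|^2\Big(\frac1{|\cE|}\int_\cE\|m(k\cdot\xi+\eta)-m(k\cdot\xi)\|^2d\xi\Big)d\eta.
\]
The inner average is bounded. It tends to $0$ as $\eta\to0$, since $k\cdot\xi$ has a bounded, compactly supported density and translation is continuous in $L^2_{\rm loc}$. By Lemma~\ref{lem:slow}(a), the right side is $o(R^2)$. Moreover, Lemma~\ref{lem:slow}(b) and \eqref{eq:blind} give
\begin{align*}
\Big\|\sum_{k\in\cK}c_ke_k\,(m(k\cdot\xi)-A)f_R\Big\|_\cE^2
&=\sum_{k\in\cK}|c_k|^2\,\|(m(k\cdot\xi)-A)f_R\|_\cE^2+o(R^2)\\
&\le\eps^2\|T\|^2\|f_R\|^2+o(R^2).
\end{align*}
This proves \eqref{eq:mode}. Since $T$ is real, conjugation gives the same bound for $p\le-1$, with $\overline A$ in place of $A$.

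\emph{A reduced network.} A \emph{profile} is a function $G(u,z)=\sum_{p\in\Z}G_p(u)z^p$ on $\R^2\times\{|z|=1\}$, with values in a real Euclidean space, such that $G_0\in L^2$ and
\[
[G]^2:=\sum_pp^2\|G_p\|^2<\infty.
\]
Here $[G]$ is the $L^2$ norm of the angular derivative. For almost every $u$, the function $G(u,\cdot)$ is absolutely continuous. Define $G^\xi(u)=G(u,\zeta^\xi(u))$. Its series converges absolutely in $L^2$.

A pixelwise map sends profiles to profiles, and satisfies
\[
\sigma_l(G)^\xi=\sigma_l(G^\xi),\qquad[\sigma_l(G)]\le\Lip\sigma_l\,[G].
\]
Let $\tilde TG$ be the profile with coefficients $TG_0$ for $p=0$, $AG_p$ for $p>0$, and $\overline AG_p$ for $p<0$. Then $[\tilde TG]\le\|T\|[G]$. Splitting the sum at $p_0$ shows that $\sum_{p\ne0}p^{-2}\min(1,p^2\eps)^2\le6\eps^{1/2}$. So if the coefficients of $G$ are slow, \eqref{eq:mode} and the Cauchy--Schwarz inequality give
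\begin{equation}\label{eq:layer}
\|T(G^\xi)-(\tilde TG)^\xi\|_\cE\le8\eps^{1/4}\|T\|\,[G]+o(R).
\end{equation}
Only finitely many $o(R)$ terms have been added here.

\emph{Propagation.} Start from the profile $G^{\rm in}(u,z)=1_{Q_R}(u)g(z)$. It has $[G^{\rm in}]\le CR$. By Lemmas~\ref{lem:walk}(a) and~\ref{lem:slow}(b), $\|x-(G^{\rm in})^\xi\|_\cE\le C\eps R+o(R)$.

Apply $\sigma_0,\tilde T_1,\sigma_1,\dots,\tilde T_L,\sigma_L$ in turn. These maps do not depend on $\xi$. They fix $0$, commute with translations in $u$, and are Lipschitz in the $L^2$ norm in $(u,z)$. Hence every intermediate profile has slow coefficients. The final profile $G$ satisfies $[G]\le C\Lambda R$, and applying \eqref{eq:layer} at each layer gives
\[
\|\Phi(x)-G^\xi\|_\cE\le CL\Lambda\eps^{1/4}R+o(R).
\]
Finally, $\sum_{|p|>p_0}\|G_p\|\le2\eps^{1/4}[G]$, so these coefficients can be discarded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
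The powers $\zeta^p$ are orthonormal. Let $\sum_{|p|\le p_0}a_p\zeta^p$ be the projection of $Y_J$ onto those with $|p|\le p_0$, and let $U$ be the residual. By Lemma~\ref{lem:walk}(a), $\|Y_J-Y\|_2\le C\eps$ and $\|\zeta^p-B_\tau^p\|_2\le2|p|\eps$. Since $\sum|a_p|^2\le C$,
\[
\|U\|_2\ge\Big\|Y-\sum_{|p|\le p_0}a_pB_\tau^p\Big\|_2-C\eps p_0^{3/2}\ge\|Y-\E[Y\mid B_\tau]\|_2-C\eps^{1/4}.
\]
The function $U$ is Riemann integrable. By Lemma~\ref{lem:slow}(b), the inner product of $Y_J^\xi-\sum_{|p|\le p_0}G_p(\zeta^\xi)^p$ with $1_{Q_R}U^\xi$ is $R^2\|U\|_2^2+o(R^2)$. So is $\|1_{Q_R}U^\xi\|^2$. The Cauchy--Schwarz inequality, together with Lemmas~\ref{lem:path} and~\ref{lem:end}, now gives
\begin{equation}\label{eq:num}
\|F(x)-\Phi(x)\|_\cE\ge\big(\|Y-\E[Y\mid B_\tau]\|_2-CL\Lambda\eps^{1/4}\big)R-o(R).
\end{equation}
Since $g(B_{t\wedge\tau})$ is a martingale, we also have
\begin{equation}\label{eq:den}
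\|x\|_\cE=\|g(Z_J)\|_2R+o(R)\le\|g(B_\tau)\|_2R+o(R).
\end{equation}

It remains to make the image band-limited. Convolving $1_{Q_1}$ with a nonnegative band-limited approximate identity gives a function $\chi$ with compact spectrum, $0\le\chi\le1$, and $\|\chi-1_{Q_1}\|\le\eps$. Replace $1_{Q_R}$ by $\chi(\cdot/R)$ in the definition of $x$. This changes $x$ and $F(x)$ by at most $C\eps R$ in norm, and $\Phi(x)$ by at most $C\Lambda\eps R$. For large $R$, \eqref{eq:spec} shows that the new image has the required spectrum for every $\xi\in\cE$. Comparing \eqref{eq:num} with \eqref{eq:den}, and increasing $C$, we find a tuple $\xi\in\cE$ for which the claimed inequality holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Letting $\eps\to0$ in Propositions~\ref{prop:blind} and~\ref{prop:lower} gives
\begin{equation}\label{eq:master}
\err(F,\Phi)\ge\gamma(F,g)
\end{equation}
for every finite network and every harmonic polynomial $g\not\equiv0$ with $g(0)=0$. This extends to bounded harmonic $g$. Indeed, its Fej\'er means $g_\nu$ are uniformly bounded harmonic polynomials on the disk that vanish at $0$ and converge to $g$ in $L^2$ of the circle. By Doob's inequality, $\sup_{t\le\tau}|g_\nu(B_t)-g(B_t)|\to0$ in $L^2$. Hence $\gamma(F,g_\nu)\to\gamma(F,g)$.

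Let $a,b>0$. Take $g$ to be the real part of a conformal map from the disk onto the strip $\{-a<\re w<b\}$ that fixes $0$. By conformal invariance, we may compute \eqref{eq:gamma} with $B$ a Brownian motion in this strip and $g=\re$. The square of the denominator is then $ab$.

Put $H=a+\max_{t\le\tau}\re B_t$. For $a<h\le a+b$, the Poisson kernel of a strip of width $h$ \cite{widder} gives
\[
\mathbb P(B_\tau\in-a+i\,dy,\ H<h)=\Pi_h(y)\,dy,\qquad
\Pi_h(y)=\frac1{2h}\,\frac{\sin(\pi a/h)}{\cosh(\pi y/h)-\cos(\pi a/h)}.
\]
As a function of $h$, this is nondecreasing, real analytic and nonconstant, and it vanishes at $h=a$. So, given an exit point on the left side, the law of $H$ is absolutely continuous and has support $[a,a+b]$.

\begin{proof}[Proof of (a)]
Take $b=1-a$. Here $Y=H-a$. For a finite measure $\mu$ on $[0,1]$, let $v(\mu)=\min_c\int(h-c)^2d\mu(h)$. Let $\mu_{a,y}$ have distribution function $\Pi_h(y)/a$ for $h>a$, and $0$ for $h\le a$. Then
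\[
\gamma(F_\psi,g)^2\ge\int_\R v(\mu_{a,y})\,dy.
\]
For $y\ne0$, as $a\to0$, the measure $\mu_{a,y}$ converges weakly to the measure $\mu_y$ with distribution function
\[
K_h(y)=\frac{\pi}{4h^2\sinh^2(s/h)},\qquad s=\frac{\pi|y|}2.
\]
By \eqref{eq:master} and Fatou's lemma,
\[
\err(F_\psi,\Phi)^2\ge\int_\R\Big[\int h^2d\mu_y-\frac{(\int h\,d\mu_y)^2}{K_1(y)}\Big]dy.
\]
We evaluate the two terms. First,
\[
\int_\R\Big(\frac1{\pi y^2}-K_h(y)\Big)dy=\frac1h\int_0^\infty\Big(\frac1{t^2}-\frac1{\sinh^2t}\Big)dt=\frac1h.
\]
Thus the measure $\int\mu_y\,dy$ has density $h^{-2}$ on $(0,1]$, and the first term integrates to $1$. Next,
\[
\int h\,d\mu_y=K_1(y)-\int_0^1K_h(y)\,dh=\frac\pi4\Big(\frac1{\sinh^2s}-\frac{\coth s-1}s\Big).
\]
Using $0\le\coth s-1/s\le s/3$, we see that the second term integrates to
\[
\int_0^\infty e^{-2s}\Big(1+\coth s-\frac1s\Big)^2ds\le\int_0^\infty e^{-2s}\Big(1+\frac s3\Big)^2ds=\frac{25}{36}.
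\]
Therefore $\err(F_\psi,\Phi)^2\ge11/36$.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose that $c>0$; the other case follows by reflecting the strip. Take $b=2c$, and choose $0<a<c$ so that $\phi_\lambda\le\phi_\lambda(c)/2$ on $[-a,a]$. Condition on an exit point on the left side. Both events $\{H<2a\}$ and $\{H>a+c\}$ have positive conditional probability. On the first, $Y_\lambda\le\phi_\lambda(c)/2$, and on the second, $Y_\lambda\ge\phi_\lambda(c)$. Hence $\gamma(\cP,g)>0$, and \eqref{eq:master} applies.
\end{proof}

\begin{proof}[Proof of (c)]
The map $F_*$ is a readout of the one-layer network with filters $\pm\psi$. Take $a=b$. Let $\ell$ be the length of the range of $\re B$ up to its exit from the strip with $a=b=1$. By Brownian scaling,
\[
\gamma(F_*,g)^2=1-\E\big|\E[e^{ia\ell}\mid B_\tau]\big|^2,
\]
where the right side refers to that fixed strip. On exit through the left side, $\ell=H$, and the right side of the strip is symmetric. So the conditional law of $\ell$ is absolutely continuous. By the Riemann--Lebesgue lemma and dominated convergence, $\gamma(F_*,g)\to1$ as $a\to\infty$. Finally, $|F_*(x)|=|x|$ gives $\err(F_*,0)=1$.
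\end{proof}

\subsection{Proof of Theorem~\ref{thm:octaves}}

\begin{proof}[Proof of (a)]
By the proof of Theorem~\ref{thm:main}(a), we can fix a harmonic polynomial $g$ with $\gamma(F_\psi,g)>0.55$. Take $\eps=c(L\Lambda)^{-4}$, where $c$ is an absolute constant so small that $\eps\le\eps_0$ and the loss in Proposition~\ref{prop:lower} is at most $0.05$. Then $J\le C(L\Lambda)^{16}$. Put $q_0=12\kappa D/\eps$, so that $\log_2q_0\le\log_2\kappa+CJ$.

Fix a unit vector $e$, a number $q\ge q_0$, and integers $1\le n_1<\dots<n_J$. Let $\cE$ consist of the tuples with $|\xi_j-q^{n_j}e|\le q^{n_j-1}$ for all $j$. They satisfy the first condition in \eqref{eq:blind}. If the last nonzero entry of $k\in\cK$ is in position $j$, then $|k\cdot\xi-q^{n_j}e|\le3Dq^{n_j-1}$. Regularity then gives
\[
\|m_l(k\cdot\xi)-m_l(q^{n_j}e)\|\le\frac{6\kappa D}q\|T_l\|\le\frac\eps2\|T_l\|.
\]
So $\cE$ is $\eps$-blind, provided that there are matrices $A_l$ with $\|A_l\|\le\|T_l\|$ and
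\begin{equation}\label{eq:same}
\|m_l(q^{n_j}e)-A_l\|\le\tfrac\eps2\|T_l\|\qquad\text{for all }j,l.
\end{equation}
In that case, Proposition~\ref{prop:lower} yields an image with relative error above $1/2$. It spans at most $\log_2(8D|\xi_J|/|\xi_1|)\le n_J\log_2q$ octaves.

If $\Phi$ has period $P$, let $q$ be a power of $2^P$ in $[q_0,2^Pq_0]$. Then \eqref{eq:same} holds with $n_j=j$ and $A_l=m_l(e)$. The number of octaves is at most $CJ^2(P+\log\kappa)$.

In general, take $q=q_0$. The normalized tuples of symbols lie in the unit ball of a normed space of real dimension at most $2N$. This ball is covered by at most $(5/\eps)^{2N}$ balls of radius $\eps/2$ centered in it. By the pigeonhole principle, \eqref{eq:same} holds for some integers with $n_J\le J(5/\eps)^{2N}$. The number of octaves is at most $CJ^2(5/\eps)^{2N}\log\kappa$. Substituting the values of $\eps$ and $J$ gives both claims.
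\end{proof}

\begin{proof}[Proof of (b)]
Normalize the Fourier transform so that $\hat\psi(0)=1$. Direct computation gives $|\hat\psi|+|\nabla\hat\psi|\le C(1+|\eta|)^{-2}$, and hence
\begin{equation}\label{eq:decay}
|\partial_\alpha\hat\psi(2^\alpha\eta)|\le C\min\big\{2^\alpha|\eta|,\ (2^\alpha|\eta|)^{-1}\big\}.
\end{equation}
We wrap this filter around a cycle, fading it out slowly at low frequencies. Let $r\ge4S$ and $1/h\ge1$ be powers of two, and put $P=4r$. Let $w(t)=w_0(t/r)$, where $w_0$ is smooth and nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Define
\[
m(\eta)=\sum_{j\in\Z}\hat\psi(2^{jP}\eta)\,w(jP+\log_2|\eta|),\qquad
\Phi(x)=\max_{\alpha\in h\Z}\,(M_\alpha x)_+,
\]
where $M_\alpha$ has symbol $m(2^\alpha\eta)$. Since $M_{\alpha+P}=M_\alpha$, the maximum has only $P/h$ distinct terms.

\emph{Accuracy.} Both $\Phi$ and $F_\psi$ commute with dyadic scalings. So we may assume that the spectrum of $x$ lies in $1\le|\eta|\le2^{2S}$. For such $\eta$, and for $\alpha\in I=[-3r,r]$, put
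\[
\beta_\alpha(\eta)=m(2^\alpha\eta)-w(\alpha)\hat\psi(2^\alpha\eta).
\]
The terms of $m(2^\alpha\eta)$ with $j<0$ vanish. Those with $j>0$ sum to $O(2^{-r})$, as do their derivatives in $\alpha$. The rest of $\beta_\alpha$ is $\hat\psi(2^\alpha\eta)[w(\alpha+\log_2|\eta|)-w(\alpha)]$. This vanishes unless $\alpha\le-r$, and in that range $2^\alpha|\eta|\le2^{-r/2}$. Consequently,
\[
|\beta_\alpha|\le CS/r,\qquad|\partial_\alpha\beta_\alpha|\le CS/r^2.
\]
Let $y_\alpha=x*\psi_\alpha$. Integrating the derivative over $I$ and using Plancherel's theorem, we get
\[
\Big\|\sup_{\alpha\in I}|M_\alpha x-w(\alpha)y_\alpha|\Big\|\le\frac{CS}r\|x\|.
\]
The maximum of $w(\alpha)(y_\alpha)_+$ over $h\Z\cap I$ lies between $\max_{h\Z\cap[-r,r]}(y_\alpha)_+$ and $F_\psi(x)$. These two functions differ by at most
\[
\Big(h\int_\R|\partial_\alpha y_\alpha|^2d\alpha\Big)^{1/2}+\int_{|\alpha|>r}|\partial_\alpha y_\alpha|\,d\alpha.
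\]
By \eqref{eq:decay}, this has norm at most $C(\sqrt h+2^{-r/2})\|x\|$. Thus $\err_S(F_\psi,\Phi)\le C(S/r+\sqrt h)$, which is at most $\delta$ for suitable $r\asymp S/\delta$ and $h\asymp\delta^2$.

\emph{Size.} We use the dyadic decomposition from the Rademacher--Menshov inequality. Write $P/h=2^b$. Let $T_1$ output $M_0x$ and the differences $M_{\alpha''}x-M_{\alpha'}x$, for all dyadic subintervals $[\alpha',\alpha'']$ of $[0,P]$ of length at least $h$. This uses $N=2^{b+1}$ filters.

By \eqref{eq:decay}, the function $\alpha\mapsto m(2^\alpha\eta)$ is bounded by $C$ and has total variation at most $C$ over a period. So each generation of intervals contributes $O(1)$ to the squared norm of the symbol, and $\|T_1\|\le C\sqrt{b+1}$. Each $M_\alpha x$ with $\alpha\in h\Z\cap[0,P)$ is a sum of at most $b+1$ outputs. Hence $\Phi=\sigma_1\circ T_1$ with $\Lip\sigma_1\le\sqrt{b+1}$, and $\Lambda\le C\log(S/\delta)$. Finally, $|\eta||\nabla m|\le C$, and $\|T_1\|\ge\sup|m|\ge1/2$ for large $r$. So we may take $\kappa\le C\sqrt N$.
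\end{proof}

\end{document}
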